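# Identifiability of stationary Gaussian structural equation models with equal error variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peters and Bühlmann showed that a Gaussian vector has at most one acyclic linear structural equation model with equal error variances. They motivated the assumption by its use in time series. For stationary time series, however, the conclusion is false, since a scalar autoregression can be run backwards. We determine how much ambiguity there is when the variables may be put in any order.

For a vector autoregression in which every series depends on its previous value, the only ambiguity is the reversal of time within strongly connected blocks of series. For almost all coefficients, only blocks consisting of one series can be reversed, so feedback identifies the direction of time. For a stationary field on $\mathbb Z^d$ that is faithful to a connected undirected graph, an order has equal error variances if and only if the past of every site is a half-space. This converse to the prediction theorem of Whittle, Helson and Lowdenslager holds in every dimension. Without faithfulness, the population maximum likelihood fit on a large window is still close to a half-space predictor at all but a vanishing fraction of the sites.

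## 1 Introduction

### 1.1 Structural equation models with infinitely many variables

Let $X=(X_v)_{v\in V}$ be a centred Gaussian process on a countable set. We assume that for some $0<\lambda\le\Lambda<\infty$ and all finitely supported $a$,
$$\lambda\sum_v a_v^2\le \operatorname{var}\Big(\sum_v a_vX_v\Big)\le\Lambda\sum_v a_v^2 .\tag{1}$$
For a stationary process, this means that the spectral density and its inverse are bounded.

Let $\prec$ be any total order on $V$, and call $P_v=\{u:u\prec v\}$ the past of $v$. Regressing each variable on its past gives a structural equation model
$$X_v=\sum_{u\in P_v}\beta_{vu}X_u+N_v\qquad(v\in V),\tag{2}$$
in which $N_v$ is independent of $X_{P_v}$. The noise variables are jointly independent. By (1), the coefficients of each equation are unique and square summable. The graph of the model has an edge $u\to v$ when $\beta_{vu}\ne0$.

Every linear model on a directed acyclic graph with $N_v$ independent of the non-descendants of $v$ has this form, since the graph extends to a total order. Two orders define the same model if they give the same coefficients, or equivalently the same noise variables. If $\operatorname{var}(N_v)$ does not depend on $v$, we speak of an *equal-variance order* and an *equal-variance model*.

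### 1.2 Identifiability from the distribution of a process

For finite $V$, Peters and Bühlmann (2014) proved that there is at most one equal-variance model. They point to time series as a setting in which the assumption is customary. Yet the stationary process $X_t=\beta X_{t-1}+N_t$ also satisfies $X_t=\beta X_{t+1}+N'_t$, with the same error variance. We ask what all the equal-variance models of a stationary process are.

The finite arguments do not settle this. They start from a node without children or without parents (Peters and Bühlmann, 2014; Chen et al., 2019; Gao and Aragam, 2021), or they use the determinant of the whole system (Loh and Bühlmann, 2014). None of these is available here.

Three further lines of work are close to ours.

(i) If the time order is known, the finite theorem can be applied to the innovations of a vector autoregression. Seyedi HasanAbadi et al. (2026) go further and describe the equivalence classes under equal variances when instantaneous cycles are allowed. They too take the time order as given and the model as time invariant.

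(ii) Non-Gaussian noise can reveal the direction of time, whereas Gaussian autoregressions always have a backward representation (Weiss, 1975; Peters et al., 2009; Bauer et al., 2016). For vector processes, the forward and backward error covariance matrices can differ (see Chen et al., 2015). These papers compare two given directions.

(iii) A stationary field has a unilateral representation for each half-space, and the error variance is the same for all of them (Whittle, 1954; Helson and Lowdenslager, 1958, 1961). For invariant random orders, the Kieffer–Pinsker formula gives the *average* conditional entropy of a site given its past (see Alpeev et al., 2018). We know of no converse that describes the orders in which this quantity is constant.

In this work, the competing model is unrestricted. It need not be stationary, have finite parent sets, or respect the time stamps. Theorems 1 and 2 classify the equal-variance models of time series and of random fields, and Theorem 3 treats finite windows. All results concern the population distribution.

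### 1.3 Causal interpretation

Suppose that a fully observed vector autoregression with equal error variances represents the causal relations between several series. Under the conditions of Theorem 1, a one-way influence between two series cannot be reversed by any competing equal-variance model. If at least two series are observed and all are linked by feedback, then for almost all coefficients the whole graph is identifiable, including the direction of time.

Since (2) makes no reference to the labels of the variables, these conclusions remain true when each series is recorded with its own unknown integer delay.

## 2 Identifiability for time series

Let $V=\mathbb Z\times\{1,\dots,p\}$, and let $X$ be the stationary solution of
$$X_t=\sum_{k=0}^qB_kX_{t-k}+N_t,\tag{3}$$
where $q\ge1$ and the $N_t$ are independent $\mathcal N(0,\sigma^2I_p)$ vectors. We make three assumptions:

- the graph of $B_0$ is acyclic;
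- the model is stable, that is, $\det(I-\sum_kB_kz^k)\ne0$ for $|z|\le1$;
- the diagonal entries of $B_1$ are non-zero.

Then (1) holds. Ordering the variables by time, and within each time according to $B_0$, gives an equal-variance order, which we call the generating order.

The *summary graph* on $\{1,\dots,p\}$ has an edge $i\to j$ if $(B_k)_{ji}\neq0$ for some $k$. Its strongly connected components are called *blocks*. For a block $U$, let $Y^U$ be the stationary solution of the equations of $U$ after all inputs from other blocks have been deleted. This subsystem is stable, because the determinant above factorizes over the blocks.

An order on $\mathbb Z\times U$ is *forward* if every past differs from $\{t<0\}\times U$ by a finite set. It is *backward* if every past differs from $\{t>0\}\times U$ by a finite set. The block $U$ is *reversible* if $Y^U$ has a backward equal-variance order.

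**Theorem 1.** *Let $X$ follow model (3), and let $\nu$ be the number of reversible blocks.*

*(a) The process has exactly $2^\nu$ equal-variance models. They are obtained by listing the blocks one after another, compatibly with the summary graph, and running each block forward or, if it is reversible, backward. All are time invariant. None has an edge from series $i$ to series $j$ unless the summary graph has a directed path from $i$ to $j$.*

*(b) Every block consisting of one series is reversible. Given the positions of the non-zero coefficients, for Lebesgue-almost all stable values no other block is reversible.*

**Remark 1.** The proof rests on a local form of the finite theorem, Lemma 4 below. Two equal-variance orders give $v$ the same equation whenever its two pasts differ by a finite set. We apply this to an order and its time shift. Time invariance follows, and the problem then splits into blocks.

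**Remark 2.** The exceptional set in (b) can be non-empty. If $q=1$, $B_0=0$ and $B_1$ is symmetric, then the law of $X$ is invariant under time reversal. Some condition such as the one on the diagonal of $B_1$ is needed in (a): for $X_t=\beta X_{t-2}+N_t$, the even and odd times can be reversed separately.

## 3 Identifiability for random fields

Now let $X$ be a scalar stationary field on $V=\mathbb Z^d$ that satisfies (1). A *half-space* is a set $H\subset\mathbb Z^d\setminus\{0\}$ that is closed under addition and contains exactly one of $k$ and $-k$ for each $k\ne0$. The order with pasts $P_x=x+H$ is translation invariant, so it has equal error variances.

There are other examples. In the plane, one may visit the rows from bottom to top and choose the direction of travel separately in each row. In general, we define a *sweep* of a lattice, or of a translate of a lattice, by induction on its rank. The order on a single point is a sweep. In positive rank, an order is a sweep if there is a non-constant linear function $\theta$ such that

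- $\theta(x)<\theta(y)$ implies $x\prec y$, and
- the order on each non-empty level set of $\theta$ is a sweep.

The field is *faithful* to an undirected graph on $V$ if the following holds for all distinct $x,y$ and all $S\subset V\setminus\{x,y\}$: the variables $X_x$ and $X_y$ are independent given $X_S$ exactly when every path from $x$ to $y$ meets $S$. Such a graph is determined by the field, and is therefore translation invariant.

**Theorem 2.** *Let $d\geq1$, and let $X$ be faithful to a connected undirected graph. For a total order on $\mathbb Z^d$, the following are equivalent:*

*(i) the error variances are equal;*

*(ii) $P_x-x$ is a half-space for every $x$;*

*(iii) the order is a sweep.*

**Remark 3.** The main argument is in Lemma 7. We reorder the sites according to the latest point on a long segment attached to each of them. If that point lies in the interior of the segment, the new error variance exceeds the old one by a fixed amount. A single failure of convexity then produces a set of sites that must grow exponentially, which is impossible in $\mathbb Z^d$.

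**Remark 4.** The theorem covers the conditional autoregressions of Besag (1974) with non-negative weights, of finite or infinite range. Their precision operator is a multiple of $I-J$, where $J_{xy}=j_{x-y}=j_{y-x}\ge0$ and $\sum_kj_k<1$. The conditional covariance given $X_S$ is a multiple of $\sum_{n\ge0}(J_{S^cS^c})^n$, which shows faithfulness. The graph is connected if the support of $j$ generates $\mathbb Z^d$.

Faithfulness cannot simply be dropped. For $X_{s,t}=aX_{s-1,t}+bX_{s,t-1}+N_{s,t}$ with $|a|+|b|<1$, one may order the sites by $s+t$ and break ties arbitrarily.

**Remark 5.** We borrow two ideas from the variational theory of interfaces. One is to compare a configuration with maxima and minima of its translates (Moser, 1986; Caffarelli and de la Llave, 2005; Cozzi et al., 2016). The other is that a foliation by equilibria consists of minimizers (see Su and de la Llave, 2015); its counterpart here is Lemma 3.

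In this analogy, an equal-variance order is a foliation by minimal surfaces. Such foliations of $\mathbb R^d$ need not be flat when $d\ge9$ (Bombieri et al., 1969). Theorem 2 has no restriction on the dimension.

## 4 Maximum likelihood on a finite window

Let $X$ be any scalar stationary field satisfying (1), and let $\Sigma_W$ be its covariance matrix on $W=\{-R,\dots,R\}^d$. The population version of the estimator of Peters and Bühlmann (2014) minimizes
$$\mathcal R(B)=|W|^{-1}\operatorname{tr}\{(I-B)^T(I-B)\Sigma_W\}$$
over all matrices $B$ with an acyclic graph.

For a half-space $H$, let $b^H$ be the coefficient vector of the regression of $X_0$ on $X_H$. Its residual variance $\sigma^2$ does not depend on $H$; see Lemma 3. Setting $B_{xy}=0$ for $y\notin W$, define
$$\Delta(B)=|W|^{-1}\sum_{x\in W}\inf_H\sum_k(B_{x,x+k}-b^H_k)^2 .$$

**Theorem 3.** *We have $\mathcal R(B)\ge\sigma^2$ for every acyclic $B$, and $\min_B\mathcal R(B)\to\sigma^2$ as $R\to\infty$. A sequence of acyclic matrices $B^{(R)}$ satisfies $\mathcal R(B^{(R)})\to\sigma^2$ if and only if $\Delta(B^{(R)})\to0$.*

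The estimator is not told where the variables lie, yet at nearly every site it nearly reproduces a half-space predictor. By Lemma 1, Theorem 3 also applies to the restrictions of any equal-variance order on $\mathbb Z^d$. We do not know whether, without faithfulness, *every* equation of such an order must be a half-space predictor.

## Appendix

### Some lemmata

In this subsection, $X$ is stationary on $V=\mathbb Z^d\times\{1,\dots,p\}$ and satisfies (1). Let $W_R(v)$ be the set of indices whose lattice coordinate is within sup-distance $R$ of that of $v$. We write $W_R$ for the window centred at the origin. An *initial segment* of an order is a set that contains the past of each of its elements. It is *proper* if it is neither $\emptyset$ nor $V$.

For a finite set $A$ disjoint from $S$, put
$$h(A\mid S)=\log\det\operatorname{cov}(X_A\mid X_S),\qquad h(A)=h(A\mid\emptyset),$$
with $h(\emptyset\mid S)=0$. We omit braces around single points. The function $h(A\mid S)$ is non-increasing in $S$, and $\log\lambda\le h(v\mid S)\le\log\Lambda$. For any order $<$ on $A$, the chain rule reads
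$$h(A\mid S)=\sum_{v\in A}h(v\mid S\cup A_{<v}).\tag{4}$$

Let $b(v\mid S)\in\ell^2(V)$ be the coefficient vector of the regression of $X_v$ on $X_S$. By orthogonality, every $a\in\ell^2(S)$ satisfies
$$\operatorname{var}\Big(X_v-\sum_ua_uX_u\Big)\ge \exp\{h(v\mid S)\}+\lambda\|a-b(v\mid S)\|^2 .\tag{5}$$
In particular, if $T\subset S$ and $h(v\mid T)=h(v\mid S)$, then $b(v\mid T)=b(v\mid S)$.

**Lemma 1.** *Both $h(v\mid S)$ and $b(v\mid S)$ are continuous in $S$ for the product topology. For every $\varepsilon>0$ there is an $r\geq1$ such that, for all $v$, we have $|h(v\mid S)-h(v\mid T)|\le\varepsilon$ whenever $S$ and $T$ agree on $W_r(v)$.*

*Proof.* By (1), the map $a\mapsto\sum a_uX_u$ is an isomorphism that takes $\ell^2(S)$ to the closed span of $X_S$. These spans therefore respect increasing unions and decreasing intersections, and the projections of $X_v$ converge along monotone sequences.

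A general sequence $S_n\to S$ lies between $\bigcap_{m\ge n}S_m$ and $\bigcup_{m\ge n}S_m$. This gives continuity of $h$, and (5) then gives continuity of $b$. Uniformity follows from compactness and stationarity. ∎

**Lemma 2.** *For sets $C\subset O\subset V$ and a point $w$, put $A_R=(O\setminus C)\cap W_R(w)$ and*
$$g_R=h(A_R\mid C)-h(A_R\mid O\setminus A_R).$$

*(a) We have $g_R=o(R^d)$, uniformly in $C$, $O$ and $w$.*

*(b) For every $\delta>0$ there is a $\rho$, independent of $C$, $O$ and $w$, such that if $w\in O\setminus C$, then $g_R<\delta|A_R|$ for some $R\le\rho$.*

*Proof.* Take $\varepsilon$ and $r$ as in Lemma 1, and expand both terms of $g_R$ by (4), using the same order. For $v\in A_{R-r}$, the two conditioning sets agree on $W_r(v)$. With $M=1+\log(\Lambda/\lambda)$, this gives
$$0\le g_R\le\varepsilon|A_R|+M(|A_R|-|A_{R-r}|)\qquad(R\ge r),$$
and (a) follows.

For (b), take $\varepsilon=\delta/2$. If $g_R\ge\delta|A_R|$ for all $R\le nr$, then $|A_{nr}|\ge\{1+\delta/(2M)\}^n$, since $|A_0|\ge1$. For large $n$ this exceeds $p(2nr+1)^d$, a contradiction. ∎

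**Lemma 3.** *All equal-variance orders have the same error variance $\sigma^2$. If $S$ is an initial segment of such an order and $A$ is finite, then*
$$h(A\mid S)\ge|A|\log\sigma^2\quad(A\subset S^c),\qquad h(A\mid S\setminus A)\le|A|\log\sigma^2\quad(A\subset S).$$

*Proof.* Apply (4) in the given order. The conditioning set for $v$ is contained in $P_v$ in the first case and contains $P_v$ in the second. This proves both inequalities. Taking $S=\emptyset$ and $S=V$, we obtain
$$h(W_R\mid W_R^c)\le|W_R|\log\sigma^2\le h(W_R).$$
Lemma 2(a) now gives $\log\sigma^2=\lim h(W_R)/|W_R|$, which does not depend on the order. ∎

From here on we scale the process so that $\sigma^2=1$. The next lemma uses the standard uncrossing argument for submodular functions (see Fujishige, 2005).

**Lemma 4.** *Let $P_v$ and $P'_v$ be the pasts of $v$ in two equal-variance orders. If $P_v\setminus P_v'$ is finite, then $b(v\mid P_v)=b(v\mid P_v')$.*

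*Proof.* Put $A=P_v\setminus P_v'$ and $T=P_v\cap P_v'$. The sets $P'_v$, $P'_v\cup v$ and $P_v\cup v$ are initial segments of their respective orders. By Lemma 3,
$$0\le h(A\cup v\mid P_v')\le h(A\cup v\mid T)\le0,$$
$$0\le h(A\mid P_v'\cup v)\le h(A\mid T\cup v)\le0 .$$
The chain rule gives $h(v\mid T)=0$. By (5), both coefficient vectors equal $b(v\mid T)$. ∎

### Proof of Theorem 1

By (4) and (5), the coefficients of any equal-variance model satisfy
$$h(A)\ge\sum_{v\in A}\log\Big(1+\lambda\sum_{u\notin A}\beta_{vu}^2\Big)\tag{6}$$
for every finite $A$. Let $\prec$ be an arbitrary equal-variance order, and write $\tau(t,i)=(t+1,i)$.

*Step 1: initial segments.* Let $S$ be an initial segment of $\prec$, and put $A=S\cap W_R$. Writing $\mathcal I$ for mutual information, Lemma 3 gives
$$h(A)\le h(A)-h(A\mid S\setminus A)=2\,\mathcal I(X_A;X_{S\setminus W_R})\le2\,\mathcal I(X_{W_R};X_{W_R^c}).$$
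Split $W_R^c$ into its left and right parts. The chain rule bounds the last mutual information by twice the information between $(X_t)_{t\le0}$ and $(X_t)_{t>0}$. By the Markov property, the latter equals the information between $(X_{1-q},\dots,X_0)$ and $(X_1,\dots,X_q)$, which is finite. Thus $h(S\cap W_R)$ is bounded above in $R$.

Applying (6) to the generating model, we see that only finitely many of its edges lead from $S^c$ into $S$. Every pair $v\to\tau v$ is an edge of that model. Hence membership in $S$ changes only finitely often along each series, and $S$ differs from $\tau^{-1}S$ by a finite set.

*Step 2: time invariance.* Define $u\prec'v$ to mean $\tau u\prec\tau v$. This is an equal-variance order with $P_v'=\tau^{-1}P_{\tau v}$. If $v\prec\tau v$, then $P_v'\supset\tau^{-1}P_v$, so $P_v\setminus P_v'$ is finite by Step 1. Otherwise $P'_v\subset\tau^{-1}P_v$, and $P_v'\setminus P_v$ is finite. In both cases Lemma 4 shows that the coefficients of $\prec$ satisfy $\beta_{vu}=\beta_{\tau v,\tau u}$.

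*Step 3: reduction to one block.* Let $F$ be a set of series that contains all its ancestors in the summary graph, and put $C=\mathbb Z\times F$. Expand $h(C\cap W_R)$ in the generating order. All terms vanish except those at the first $q$ times, so it is bounded in $R$.

Suppose that the model of $\prec$ had an edge from $C^c$ into $C$. By Step 2 all translates of this edge would be present, and (6) would make $h(C\cap W_R)$ unbounded. So there is no such edge. This proves the last assertion of (a).

Number the blocks compatibly with the summary graph. The noise $N'$ of $\prec$ is a time-invariant filter of $X$, and we have just shown that its transfer matrix $\Phi$ is block lower triangular. Let $f$ be the spectral density of $X$ with respect to the uniform probability measure. Since $N'$ is white, $\Phi f\Phi^*=I$ almost everywhere. The cross-spectral density of $X$ and $N'$ is therefore $f\Phi^*=\Phi^{-1}$, which is also block lower triangular. Thus $N'_v$ is independent of all variables in earlier blocks.

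It follows that the model is unchanged if we list the blocks one after another and retain $\prec$ within each block. The residual of $X_{\mathbb Z\times U}$ after regression on the earlier blocks is $Y^U$. So in any order that lists the blocks in this way, the noise variables of block $U$ are those of the restricted order for $Y^U$. By Lemma 3, every equal-variance model of $Y^U$ has error variance one.

The equal-variance models of $X$ therefore correspond bijectively to the choices of one equal-variance model for each $Y^U$.

*Step 4: one block.* Suppose that the summary graph is strongly connected. Every variable has a parent in (3), so $h(v)>0$. Hence $\prec$ has no first element.

For $v=(t,i)$ and $\beta=(B_1)_{ii}$, consider the combination $(N_v-\beta N_{\tau v})/(1+\beta^2)$ of the generating noise. It has coefficient one on $X_v$ and variance $1/(1+\beta^2)<1$. Thus $h(v\mid V\setminus v)<0$, and $\prec$ has no last element. A proper initial segment $S$ is therefore infinite and has an infinite complement.

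By Step 1, as $t\to\infty$ each series is eventually in $S$ or eventually in $S^c$. If $i\to j$ in the summary graph and series $j$ is eventually in $S$, then so is series $i$. By strong connectivity, all series behave alike. The same holds as $t\to-\infty$. Hence $S$ differs by a finite set from $\{t<0\}$ or from $\{t>0\}$.

Initial segments are nested, so the same alternative holds for all proper ones. The order is thus forward or backward. By Lemma 4, each kind gives at most one model. The forward model is (3). It contains every edge $v\to\tau v$, so it cannot come from a backward order. Together with Step 3, this proves (a).

*Step 5: generic coefficients.* A scalar stationary Gaussian process has the same law as its time reversal. So a block with one series is reversible.

Consider a block $U$ with at least two series. Let $\mathcal B$ be the open set of its stable coefficient vectors supported on the given positions, with zero values now allowed. Let $S$ differ from $\{t>0\}\times U$ by a finite set, and let $v\notin S$. By the Markov property, conditioning $Y_v^U$ on $S$ is equivalent to conditioning it on a finite subset of $S$ that does not depend on the coefficients.

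The autocovariances are rational functions of the coefficients, by the Lyapunov equation. Hence $\operatorname{var}(Y^U_v\mid Y^U_S)$ is a ratio of polynomials whose denominator does not vanish on $\mathcal B$. It equals one either on all of $\mathcal B$ or only on a null set. There are countably many pairs $(v,S)$, and we discard the union of these null sets.

Suppose that one of the remaining coefficient vectors has a backward equal-variance order $\prec$. Then the same order has all error variances equal to one at every point of $\mathcal B$. Take a point with a single non-zero coefficient $(B_k)_{ji}$, where $i\ne j$; such a point is stable. There, the variable $(t+k,j)$ has variance greater than one, and the pair $\{(t,i),(t+k,j)\}$ is independent of all other variables. Therefore $(t,i)\prec(t+k,j)$ for all $t$.

The block contains a directed cycle through distinct series. Its total lag $m$ is positive, because $B_0$ is acyclic. Following the cycle gives $(t,i)\prec(t+m,i)$ for all $t$, which is impossible in a backward order. This proves (b). ∎

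### Proof of Theorem 2

By induction on the rank, (iii) implies (ii). By Lemma 3, $h(0\mid H)=0$ for every half-space $H$, so (ii) implies (i). The remaining implication needs three more lemmata. In them, $e\in\mathbb Z^d\setminus\{0\}$ is fixed and $\prec$ is an equal-variance order. Paths and components refer to the graph to which $X$ is faithful.

**Lemma 5.** *Let $S$ be an initial segment.*

*(a) The number of $x\in W_R(w)$ with $x\notin S$ and $x+e\in S$ is $o(R^d)$, uniformly in $w$.*

*(b) Every component of $S^c$ contains two points $y$ and $y+e$.*

*Proof.* Choose a half-space $H$ with $e\in-H$. Take a path from $0$ to $e$, and permute its steps so that those in $-H$ come first. Every point of the resulting walk after the origin lies in $-H$. This is clear during the first phase; during the second, the point is $e$ minus a sum of elements of $H$. By faithfulness,
$$\delta=-h(0\mid H\cup e)>0.$$
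For finite $A$, expanding in the order defined by $H$ now gives
$$h(A\mid A^c)\le-\delta\,|\{x\in A:x+e\notin A\}|.$$

Let $Z$ be a union of components of $S^c$, and put $A=Z\cap W_R(w)$. Different components are independent given $X_S$, so $h(A\mid Z^c)=h(A\mid S)\ge0$. In Lemma 2 with $C=Z^c$ and $O=V$, we therefore have
$$g_R\ge\delta\,|\{x\in A:x+e\notin Z\}|.$$
Taking $Z=S^c$ proves (a). If a component $Z$ violated (b), then for $w\in Z$ we would have $g_R\ge\delta|A|$ for all $R$, contrary to Lemma 2(b). ∎

**Lemma 6.** *There is a $\delta>0$, depending only on $e$ and the field, such that for all $z$ the set $Q=P_z-z$ satisfies the following.*

*(a) If $e\in Q$, then $h\{0\mid Q\cap(Q+e)\}\ge\delta$.*

*(b) If $-e\notin Q$, then $h\{0\mid Q\cup(Q+e)\cup\{-e\}\}\le-\delta$.*

*Proof.* By translating the order, we may take $z=0$. By Lemma 1, the equal-variance orders form a closed subset of the compact space of total orders. The two hypotheses are closed conditions, and the two left-hand sides are continuous. It therefore suffices to show that they are strictly positive and strictly negative, respectively.

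Let $Z$ be the component of $0$ in $Q^c$. By Lemma 5(b), choose $y$ with $y,y+e\in Z$.

(a) Translate a path in $Z$ from $0$ to $y$ by $e$. The new path starts at $e\in Q$ and ends in $Z$. Let $a$ be its last point in $Q$. Then $a$ is adjacent to $Z$, so it is joined to $0$ by a path that avoids $Q\setminus a$. By faithfulness, $h(0\mid Q\setminus a)>h(0\mid Q)=0$. Also $a-e\in Z$, so $a\notin Q+e$. Hence $Q\cap(Q+e)\subset Q\setminus a$, which proves (a).

(b) If $Q+e$ misses $Z$, then $Z-e$ is a connected subset of $Q^c$ containing $y$. In that case $Z-e\subset Z$, and so $-e\in Z$. Thus $(Q+e)\cup\{-e\}$ always contains a point $a\in Z$. We have $a\ne0$, because $-e\notin Q$. By faithfulness, $h(0\mid Q\cup a)<0$. ∎

**Lemma 7.** *There is a $\rho=\rho(e)$ with the following property. Let $T$ be an initial segment or the complement of one, and let $m\ge1$. If $w\in T$ and $W_\rho(w-me)\subset T$, then $w-je\in T$ for $0\le j\le m$.*

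*Proof.* Take $\delta$ from Lemma 6 and the corresponding $\rho$ from Lemma 2(b). Put $L(x)=\{x-je:0\le j\le m\}$, and suppose that $L(w)\not\subset T$.

*Case (i): $T=S$ is an initial segment.* Let $z(x)$ be the last point of $L(x)$ in the order $\prec$. Put
$$C=\{x:z(x)\in S\}\subset S,$$
so that $w\in S\setminus C$. Fix $R\le\rho$ and let $A=(S\setminus C)\cap W_R(w)$. Define an order $<$ on $A$ by comparing the points $z(x)$ under $\prec$. Tied points differ by multiples of $e$, and we order them increasingly in the direction $e$.

Fix $x\in A$, and write $z=z(x)$ and $Q=P_z-z$. Both ends of $L(x)$ lie in $S$, whereas $z$ does not. Hence $z-e$ and $z+e$ belong to $L(x)$. In particular, $e\in Q$.

Let $y=x+a\in C\cup A_{<x}$. Then $z(y)\preceq z$. Since $L(y)=L(x)+a$ contains $z+a$ and $z+a-e$, both of these points are $\preceq z$. Clearly $a\ne0$. If $a=e$, then $z\in L(y)$ and $z(y)=z$. This would give $y\notin C$ and, by the rule for ties, $y\notin A_{<x}$. So $a\neq e$, and we conclude that $a\in Q\cap(Q+e)$.

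By stationarity and Lemma 6(a), $h(x\mid C\cup A_{<x})\ge\delta$. Summing over $x$ gives $h(A\mid C)\ge\delta|A|$. On the other hand, $h(A\mid S\setminus A)\le0$ by Lemma 3. As this holds for every $R\le\rho$, it contradicts Lemma 2(b) with $O=S$.

*Case (ii): $T=S^c$ for an initial segment $S$.* Now let $z(x)$ be the first point of $L(x)$. Put
$$O=\{x:z(x)\in S\}\supset S,$$
so that $w\in O\setminus S$. For $R\le\rho$, let $A=(O\setminus S)\cap W_R(w)$, ordered by $z(x)$ with the same rule for ties. For $x\in A$, the point $z=z(x)$ is again interior to $L(x)$. Hence $Q=P_z-z$ does not contain $-e$.

If $a\in Q\cup(Q+e)$, then one of the points $z+a$ and $z+a-e$ of $L(x+a)$ precedes $z$, so $z(x+a)\prec z$. If $a=-e$, then $z\in L(x+a)$, so $z(x+a)\preceq z$, and a tie puts $x+a$ before $x$. In all these cases $x+a\in(O\setminus A)\cup A_{<x}$.

Lemma 6(b) and (4) give $h(A\mid O\setminus A)\le-\delta|A|$, while $h(A\mid S)\ge0$ by Lemma 3. This contradicts Lemma 2(b) with $C=S$. ∎

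We can now prove that (i) implies (iii). Fix a proper initial segment $S$.

*Step 1: a scaling limit.* Call $x$ *$n$-deep* if $W_n(x)$ is contained in $S$ or in $S^c$. Apply Lemma 5(a) to the signed unit vectors. For each $n$, it gives an $R_n\geq1$ such that, in every window of radius $R_n$, the fraction of points that are not $n$-deep is less than $1/n$.

Enumerate $\mathbb Q^d$ as $\xi_1,\xi_2,\dots$. Choose a multiple $m_n$ of $n!$ with $m_n\ge nR_n$ and $m_n\xi_i\in\mathbb Z^d$ for $i\le n$. By a union bound, there is a $t_n\in W_{R_n}$ such that $t_n+m_n\xi_i$ is $n$-deep for all $i\le n$. Note that $t_n/m_n\to0$.

Pass to a subsequence along which, for each $\xi\in\mathbb Q^d$, the point $t_n+m_n\xi$ is eventually in $S$ or eventually in $S^c$. Let $E$ and $E'$ be the sets of $\xi$ of the first and the second kind.

*Step 2: convexity and boxes.* Let $\xi,\xi'\in E$ be distinct, and let $\xi''$ be a rational point between them. Choose a non-zero lattice vector $e$ parallel to $\xi-\xi'$. For large $n$, the three corresponding lattice points differ by integer multiples of $e$, and the outer two are $\rho(e)$-deep in $S$. Lemma 7 gives $\xi''\in E$. Thus $E$ is closed under rational convex combinations, and so is $E'$.

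Their real convex hulls are then disjoint, because a feasible system of linear equations and inequalities with rational coefficients has a rational solution.

Next, let $D$ be an axis-parallel box with all its corners in $E$. We claim that
$$(t_n+m_nD)\cap\mathbb Z^d\subset S\quad\text{for large }n.\tag{7}$$
Let $\rho_0$ be the largest value of $\rho(e)$ over the signed unit vectors. Suppose that two points on a line parallel to an axis are $(r+\rho_0)$-deep in $S$. Applying Lemma 7 to their translates by elements of $W_r$ shows that all lattice points between them are $r$-deep in $S$. Using this once in each coordinate direction proves (7). The same statement holds for $E'$ and $S^c$.

*Step 3: the initial segment is flat.* The origin lies in the closure of both $E$ and $E'$. Otherwise, (7) or its counterpart, applied to a small box around the origin, would give $S=\mathbb Z^d$ or $S=\emptyset$. A hyperplane separating the two convex hulls must therefore pass through the origin. So there is a linear function $\theta$ of norm one such that $E$ contains every rational $\xi$ with $\theta(\xi)<0$.

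Let $w\in S$ and let $e$ be a lattice vector with $\theta(e)>0$. Apply (7) to a small box around $-e$. For large $n$ it gives $W_{\rho(e)}(w-m_ne)\subset S$, so $w-e\in S$ by Lemma 7. As $S$ is proper, it follows that for some real $c$,
$$\{x:\theta(x)<c\}\subset S\subset\{x:\theta(x)\le c\}.$$

Any two initial segments are nested, so all proper initial segments have the same $\theta$. If $y\prec x$, taking $S=P_x$ gives $\theta(y)\le\theta(x)$. Equivalently, $\theta(x)<\theta(y)$ implies $x\prec y$.

*Step 4: induction on the dimension.* Let $F=\{x:\theta(x)=c\}$ be a level set with more than one point, and put $F^-=\{x:\theta(x)<c\}$. Then $F$ is a translate of a lattice of rank less than $d$. The field
$$Y_x=X_x-\mathbb E(X_x\mid X_{F^-})\qquad(x\in F)$$
is stationary under that lattice and satisfies (1). For $x\in F$ we have $P_x=F^-\cup(P_x\cap F)$. Hence the restriction of $\prec$ to $F$ is an equal-variance order for $Y$.

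Since the graph is connected, some edge has a step $k$ with $\theta(k)>0$. Given distinct $x,y\in F$, translate a path between them by a large multiple of $k$, and join its ends to $x$ and $y$ by steps $\pm k$. All intermediate points then lie outside $F\cup F^-$. Hence $Y_x$ and $Y_y$ are dependent given any set of the other $Y$-variables, and $Y$ is faithful to the complete graph on $F$.

By induction, the order on $F$ is a sweep. Therefore $\prec$ is a sweep. ∎

### Proof of Theorem 3

By Lemmata 2(a) and 3, $0\le h(W)=o(|W|)$. Given an acyclic $B$, choose an order $\prec$ on $W$ that is compatible with its graph. For $x\in W$, let $P_x\subset W$ be its past, and put
$$Q_x=P_x-x,\qquad h_x=h(0\mid Q_x),\qquad B_x=(B_{x,x+k})_{k\in\mathbb Z^d}.$$
By (4) and (5),
$$\sum_xh_x=h(W)\ge0,\qquad |W|\,\mathcal R(B)\ge\sum_x\exp(h_x)+\lambda\sum_x\|B_x-b(0\mid Q_x)\|^2.\tag{8}$$
Since $\exp(t)\ge1+t$, we obtain $\mathcal R(B)\ge1$.

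The standard deviation of the residual at $x$ differs from one by at most $\Lambda^{1/2}\inf_H\|B_x-b^H\|$. Thus $\Delta\to0$ implies $\mathcal R\to1$. By Lemma 1, the regression coefficients of a fixed half-space order restricted to $W$ satisfy $\Delta\to0$. Hence $\min\mathcal R\to1$.

Conversely, suppose that $\mathcal R\to1$. By (8),
$$\sum_x\|B_x-b(0\mid Q_x)\|^2=o(|W|),\qquad\sum_x\{\exp(h_x)-1-h_x\}=o(|W|).\tag{9}$$
For each $\varepsilon>0$ there is a constant $c_\varepsilon$ with $|t|\le\varepsilon+c_\varepsilon\{\exp(t)-1-t\}$ for all $t$. Therefore $\sum_x|h_x|=o(|W|)$.

Fix $k\ne0$ and put $W'=W\cap(W-k)$. Since $|W\setminus W'|=o(|W|)$, we also have $h(W')=o(|W|)$. Order $W'$ according to the later of $x$ and $x+k$, which we denote by $z(x)$. A tie can occur only between points $x$ and $x-k$ with $z(x)=z(x-k)=x$. In that case we put $x$ first.

Let $T_x$ be the set of differences $y-x$ over all $y$ that precede $x$ in this new order. For $a=y-x\in T_x$, the point $z(x)+a$ is $y$ or $y+k$, so it is $\preceq z(y)\preceq z(x)$. As $a\ne0$, this shows that $T_x\subset Q_{z(x)}$.

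If $k\in Q_x$, then $x\in W'$ and $z(x)=x$. By the rule for ties, every earlier $y$ then has $z(y)\prec x$. So in this case $T_x\subset Q_x\cap(Q_x-k)$. Each point is a value of $z$ at most twice, and hence
$$\begin{aligned}
0&\le\sum_{x:\,k\in Q_x}\big[h\{0\mid Q_x\cap(Q_x-k)\}-h_x\big]\\
&\le\sum_{x\in W'}\{h(0\mid T_x)-h_{z(x)}\}\le h(W')+2\sum_x|h_x|=o(|W|).
\end{aligned}$$

Let $\mu$ be any weak limit point of the empirical distributions of the $Q_x$, on the compact space of subsets of $\mathbb Z^d\setminus\{0\}$. The summands in the first sum, extended by zero, are non-negative continuous functions of $Q_x$, and so is $|h_x|$. Therefore $\mu$-almost every $Q$ satisfies
$$h(0\mid Q)=0,\qquad h\{0\mid Q\cap(Q-k)\}=0\quad\text{for all }k\in Q.$$

Fix such a $Q$, and let $\Pi\subset Q$ be the support of $b(0\mid Q)$. By (5), $\Pi\subset Q-k$ for all $k\in Q$; that is, $\Pi+Q\subset Q$. So the semigroup generated by $\Pi$ lies in $Q$ and avoids $0$.

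Extend it to a maximal semigroup $H$ that avoids $0$. Then $H$ is a half-space. Indeed, suppose that $k\neq0$ and neither $k$ nor $-k$ is in $H$. Maximality gives $s+mk=0$ and $s'-m'k=0$ for some $s,s'\in H$ and $m,m'\ge1$. Hence $0=m's+ms'\in H$, a contradiction.

Now $\Pi\subset H$ and $h(0\mid\Pi)=h(0\mid Q)=0=h(0\mid H)$. By (5), $b(0\mid Q)=b^H$. The bounded continuous function $Q\mapsto\inf_H\|b(0\mid Q)-b^H\|^2$ thus has integral zero under every limit point $\mu$. Its empirical mean therefore tends to zero. Together with (9), this gives $\Delta\to0$. ∎
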